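# The Value of Online Production in Bayesian Optimization with Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much is lost in Bayesian Optimization with Resources (BOR) when all production is scheduled before the first experiment, while the experiments themselves stay adaptive. We assume a Gaussian process prior with variances at most $\sigma^2$, Gaussian noise, $n$ resource types, and room for $N\ge n$ experiments. We show that fixing production raises the optimal expected regret by $O(\sigma(nN)^{1/4})$, plus a lead-time term that does not depend on the horizon. For zero-mean priors, with $n$ and the lead-time term held fixed, it reduces the expected value of the final recommendation by a factor of at most $(1+o(1))\ln N/\ln\ln N$. For $n\ge3$ we match both bounds up to constant factors. The matching domains have noiseless outcomes, and their valuable experiments can be recommended but are too costly to run.

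## Introduction

We consider a laboratory that searches for the maximum of an unknown function $f$, where each experiment consumes materials that must first be produced. Dolatnia, Fern, and Fern (2016) formalized this as BOR. Their planner picks experiments by a myopic rule and spends its search effort on deciding what to produce next. They show empirically that it beats several production heuristics. *This raises the question of how much it can be worth to decide production online at all.*

As an example, take their fuel cell laboratory, and suppose that its bacterial cultures come from a supplier who wants the full delivery calendar on day one. The laboratory can still choose each experiment after seeing earlier results, but only from what has been delivered. Let $V_{\rm on}$ be the best expected value of the final recommendation with online production, and $V_{\rm fix}$ the best with such a calendar. A direct argument gives $V_{\rm on}-V_{\rm fix}\le\sigma\sqrt N$, but this bounds the value of all experimentation.

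Our first contribution is an upper bound for arbitrary covariances, cost functions, and numbers of labs and production lines. With a lead-time term $B$ defined below and $N\ge n$,
$$V_{\rm on}-V_{\rm fix}\le\sigma\sqrt{7\sqrt{nN}+B}.$$
For zero-mean priors and fixed $n$ and $B$, the ratio $V_{\rm on}/V_{\rm fix}$ is at most $(1+o(1))\ln N/\ln\ln N$. The growth with $N$ is caused by the deadline. If the calendar gets a horizon longer by a fraction $\eta$, plus $n+1$ production times, the loss is at most $\sigma\sqrt{6n(1+1/\eta)}$.

Our second contribution is a family of zero-mean domains showing that the fourth root and the ratio have the right order for $n\ge3$. These domains have one lab, one production line and a partition cost function. They are worst cases: the experiment space is exponentially large, outcomes are noiseless, and only cheap pilot experiments can be run before the deadline.

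Together the two bounds give an exact staircase. Fix $n\ge3$, a bound $B_0\ge n+2$ on $B$, and $\alpha\in(0,1/2)$ with $1/(2\alpha)$ not an integer. Among zero-mean domains with $V_{\rm on}\ge\sigma N^\alpha$, the worst ratio tends to $\lfloor 1/(2\alpha)\rfloor$.

**Related Work.** The guarantee of Dolatnia, Fern, and Fern (2016) concerns a greedy batch of experiments for given resources. Pricopie et al. (2022) study heuristics for a richer production model. We know of no earlier bound on the value of online production.

The closest results concern allocating a budget in advance. Guha and Munagala (2008) show that a non-adaptive allocation among $n$ independent arms with discrete priors can lose a factor $\Omega(\sqrt n)$. Auletta, Ferraioli, and Vinci (2024) fix per-round budgets but keep selection adaptive, and lose a factor of at most 2 under a strong form of adaptive submodularity. Guha (2026) gives improved approximations for budgeted experimentation with independent arms, including setup costs. None of these covers correlated priors with concurrent production.

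Our proofs borrow several ideas. Sampling a path of an adaptive policy is standard in stochastic probing (e.g. Bradac, Singla, and Zuzic 2019). Paying the square root of an entropy for a data-dependent choice appears in Russo and Zou (2016). The inequality we use is due to Talagrand (1996), and Backhoff et al. (2017) develop its causal form and relate such inequalities to stochastic programming. Our lower bound uses linear secret sharing (Shamir 1979) and labels in the spirit of tree codes (Schulman 1996). Rubinstein and Singla (2026) use layered trees with random labels for a probing lower bound.

## Problem Setup

**BOR Domains.** A domain has a finite experiment space $\mathcal X$, resources $R_1,\dots,R_n$, and a horizon $H$. Experiment $x$ occupies one of $L_e$ labs for time $\tau$ and consumes a nonnegative resource vector $C(x)$ when it starts. Production action $A_i$ occupies one of $L_p$ lines for time $\tau_i$ and then yields $a_i$ units of $R_i$. At time 0 all labs and lines are idle, and the stock is given.

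The function $f$ is Gaussian with mean $\mu$ and $\operatorname{Var}f(x)\le\sigma^2$ for all $x$. Running $x$ returns $f(x)$ plus independent centered Gaussian noise, possibly of variance zero. Let $N$ be any number with $N\ge L_eH/\tau$, so that at most $N$ experiments can be run. Put
$$\bar\tau=\max_i\tau_i,\qquad B=L_e\big(1+(n+1)\bar\tau/\tau\big).$$

**Online and Fixed Production.** A policy starts activities based on the outcomes completed so far. It may randomize and may leave labs or lines idle. At time $H$ it recommends some $x^*\in\mathcal X$, which it need not have run. Its value is $V(\pi)=E f(x^*)$, so its expected regret is $E\max f-V(\pi)$.

A policy has *fixed production* if the types and start times of all its production actions are chosen before any outcome is seen. We write $V_{\rm on}$ for the supremum of $V$ over all policies, and $V_{\rm fix}$ for the supremum over those with fixed production. Randomization increases neither.

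**Innovations.** Number the experiments by start time. Their durations are equal, so those completed by any time form an initial segment. Let $\xi_k$ be the standardized error in predicting the $k$th outcome from the earlier ones. After $k$ outcomes the posterior mean of $f(x)$ is $\mu(x)+\sum_{l\le k}\beta_l(x)\xi_l$. The coefficient $\beta_l(x)$ depends only on $x$ and on which experiments were the first $l$, and $\sum_l\beta_l(x)^2\le\sigma^2$.

If the $k$th experiment does not exist or its outcome is fully predictable, set $\beta_k=0$ and let $\xi_k$ be a fresh standard normal. Under any policy, $\xi$ then has the standard Gaussian law $\gamma$ on $\mathbb R^{\lfloor N\rfloor}$, independently of random choices made before time 0, and
$$V(\pi)=E\Big[\mu(x^*)+\sum_k\beta_k(x^*)\xi_k\Big].\tag{1}$$

## Fixing Production in Advance

Fix a deterministic policy $\pi$. Its *dry run* on a vector $z$ is the simulation that uses $z_k$ in place of $\xi_k$. It yields a timetable of activities, a recommendation $x(z)$, and a vector $\psi(z)=(\beta_k(x(z)))_k$.

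For a time interval $I$, let $\psi^I(z)$ keep the coordinates of experiments that complete in $I$ and set the others to zero. Whether experiment $k$ completes in $I$ depends only on $z_1,\dots,z_{k-1}$. With $Z\sim\gamma$, put
$$\bar\mu=E\mu(x(Z)),\qquad c_I=E\langle\psi^I(Z),Z\rangle,\qquad\sigma_I^2=E\|\psi^I(Z)\|^2.$$
For any partition of $(0,H]$ into intervals,
$$V(\pi)=\bar\mu+\sum_I c_I,\qquad\sum_I\sigma_I^2\le\sigma^2.\tag{2}$$

We show that one calendar can collect nearly all of one term $c_I$. A small list of calendars covers every production history up to a delay, and a policy can be steered toward a calendar drawn in advance.

**Covering Schedules.** The delay determines the size of the list.

**Proposition 1** *Let $\delta>0$, let $p\ge1$ be an integer, and put $s=2\delta+(n+1)\bar\tau$. There is a list of at most $2^{n(2p+1)}$ production schedules, each starting no earlier than time $\bar\tau$, with the following property. For every schedule starting at or after time 0, some member of the list completes by time $t+s$ at least as many actions $A_i$ as that schedule completes by time $t$, for all $i$ and all $t\le p\delta$.*

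*Proof.* A *campaign* for $R_i$ runs $A_i$ on every line $q_i=\lceil\delta/(n\tau_i)\rceil$ times in a row. It lasts $\Delta_i=q_i\tau_i\in[\delta/n,\ \delta/n+\bar\tau]$.

Suppose the given schedule completes $u_i(l)$ actions $A_i$ by time $l\delta$, so that $\sum_iu_i(l)\tau_i\le L_pl\delta$. Put $k_i(l)=\lceil u_i(l)/(q_iL_p)\rceil$. Starting at time $\bar\tau$, run rounds $l=1,\dots,p$ without pause. Round $l$ consists of $k_i(l)-k_i(l-1)$ campaigns for $R_i$, for $i=1,\dots,n$ in turn.

The first $l$ rounds include at least $u_i(l)$ actions $A_i$. They end by
$$\bar\tau+\sum_ik_i(l)\Delta_i\le\bar\tau+l\delta+\sum_i\Delta_i\le(l-1)\delta+s.$$
This proves the property for $t\in((l-1)\delta,l\delta]$.

The new schedule is specified by $np$ nonnegative integers. Their sum is $\sum_ik_i(p)\le np+n$, because $\Delta_i\ge\delta/n$. There are at most $\binom{2np+n}{np}\le2^{n(2p+1)}$ such tuples. □

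**Steering a Policy.** We use Talagrand's (1996) inequality in the form that its proof gives (see Backhoff et al. 2017). If $\nu$ has finite relative entropy with respect to a standard Gaussian law $\gamma$, there is a map $T$ whose $k$th coordinate depends only on the first $k$ inputs, such that for $\xi\sim\gamma$,
$$T(\xi)\sim\nu,\qquad E\|T(\xi)-\xi\|^2\le2\,\mathrm{KL}(\nu\,\|\,\gamma).\tag{3}$$

**Proposition 2** *Let $I=(t',t'']\subseteq(0,H]$ with $t''-t'\le p\delta$, and let $s$ be as in Proposition 1. There is a policy with fixed production that finishes by time $t''+s$ and has value at least*
$$\bar\mu+c_I-\sigma_I\sqrt{2n(2p+1)\ln2}.$$

*Proof.* Measure time in Proposition 1 from $t'$. Let $\Lambda(z)$ be the first member of the list that covers the production actions started after $t'$ in the dry run on $z$.

*Before time 0.* Draw $Z'\sim\gamma$. Let $k_0$ be the number of experiments that its dry run completes by $t'$. Record $\mathcal H=(Z'_1,\dots,Z'_{k_0})$ and $\Lambda=\Lambda(Z')$. The record $\mathcal H$ determines all production actions started by $t'$, and these end by $t'+\bar\tau$. The calendar consists of these actions followed by $\Lambda$, truncated at time $t''+s$.

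Since $k_0$ is a stopping time, the remaining coordinates of $Z'$ are standard Gaussian given $\mathcal H$. Let $\nu$ be their law given both $\mathcal H$ and $\Lambda$. Its relative entropy is $-\ln P(\Lambda\mid\mathcal H)$, whose expectation is at most the logarithm of the size of the list. Let $T$ be the map in (3) for $\nu$.

*During the run.* Simulate $\pi$ on the vector
$$Z=\big(\mathcal H,\ T(\xi_{k_0+1},\xi_{k_0+2},\dots)\big),$$
where $\xi$ is the vector of real innovations. Run each experiment that this dry run completes by $t''$, delayed by $s$, and run no others. At the end recommend $x(Z)$.

This is implementable. A decision of the dry run at time $t$ needs only the coordinates of $Z$ for experiments completed by $t$. By triangularity of $T$, these can be computed by time $t+s$. A common delay respects the lab capacity. Finally, $(Z,\Lambda)$ has the same law as $(Z',\Lambda(Z'))$. Thus $Z\sim\gamma$ and $\Lambda(Z)=\Lambda$ almost surely, and Proposition 1 shows that the resources arrive in time.

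*Value.* The real experiments form an initial segment of those in the dry run, so they have the same coefficients $\beta_k$. Given $(\mathcal H,\Lambda)$, the vector $Z$ is independent of $\xi_1,\dots,\xi_{k_0}$, so these terms of (1) have mean zero. The value is therefore
$$\bar\mu+E\langle\psi^I(Z),\xi\rangle=\bar\mu+c_I-E\langle\psi^I(Z),Z-\xi\rangle.$$
The vector $\psi^I(Z)$ is supported on indices above $k_0$. On those indices, (3) gives $E\|Z-\xi\|^2\le2n(2p+1)\ln2$. The Cauchy–Schwarz inequality completes the proof. □

**Loss Bounds.** An interval that ends far from the deadline can afford a long delay. We therefore use intervals whose distances to the deadline shrink geometrically.

**Theorem 1** *Consider any BOR domain as above with $N\ge n$.*

*(a) For any prior mean, $V_{\rm on}-V_{\rm fix}\le\sigma\sqrt{7\sqrt{nN}+B}$.*

*(b) If $\mu=0$, then for every integer $J\ge1$,*
$$V_{\rm on}\le J\,V_{\rm fix}+\sigma\sqrt{(6J+1)\,n\,(N/n)^{1/(J+1)}+B}.$$

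*(c) If $\mu=0$, then $V_{\rm on}\le(1+o(1))\frac{\ln N}{\ln\ln N}V_{\rm fix}$ as $N\to\infty$ with $n$ and $B$ bounded.*

*(d) For any prior mean and $\eta>0$, fixed production with horizon $(1+\eta)H+(n+1)\bar\tau$ has optimal value at least $V_{\rm on}-\sigma\sqrt{6n(1+1/\eta)}$.*

*Proof.* Let $W\ge1$. For $0\le j\le J$ put
$$s_j=HW^{-j}+(n+1)\bar\tau,\qquad t_j=\max(0,H-s_j).$$
Then $t_0=0$. Partition $(0,H]$ into $I_j=(t_{j-1},t_j]$ for $1\le j\le J$ and $I_{J+1}=(t_J,H]$. Abbreviate $c_{I_j}$ and $\sigma_{I_j}$ to $c_j$ and $\sigma_j$.

For $j\le J$, apply Proposition 2 with $2\delta=HW^{-j}$ and $p=\lfloor2W-1\rfloor$. The length of $I_j$ is at most $2\delta(W-1)\le p\delta$, and the resulting policy finishes by $t_j+s_j=H$. Since $2p+1\le4W$ and $8\ln2<6$,
$$c_j\le V_{\rm fix}-\bar\mu+\sigma_j\sqrt{6nW}.$$
If $I_j$ is empty this holds trivially, because $V_{\rm fix}\ge\max\mu$.

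At most $L_e\lceil s_J/\tau\rceil\le NW^{-J}+B$ experiments complete in $I_{J+1}$. Whether experiment $k$ is among them is independent of $Z_k$. Hence Cauchy–Schwarz gives $c_{J+1}\le\sigma_{J+1}\sqrt{NW^{-J}+B}$. Summing, and using (2) with Cauchy–Schwarz once more,
$$V(\pi)\le J\,V_{\rm fix}-(J-1)\bar\mu+\sigma\sqrt{6nJW+NW^{-J}+B}.\tag{4}$$
Taking $W=(N/n)^{1/(J+1)}$ gives (b), and with $J=1$ it gives (a).

For (c), fix any $x_0\in\mathcal X$. Under every policy $E\sum_k\beta_k(x_0)\xi_k=0$. So the whole argument remains valid with $\beta_k(x)-\beta_k(x_0)$ in place of $\beta_k(x)$, provided that $\sigma$ is replaced by a bound on the norm of the new $\psi(z)$.

To obtain such a bound, carry out the timetable of the dry run on $z$ regardless of outcomes. Then recommend whichever of $x(z)$ and $x_0$ has the larger posterior mean. This policy has fixed production, and its value is $\|\psi(z)\|\,E\max(\xi_1,0)\ge\|\psi(z)\|/3$. Thus (4) holds with $3V_{\rm fix}$ in place of $\sigma$. Now take $W=\ln N/(\ln\ln N)^2$ and $J=\lceil\ln N/\ln W\rceil$. Then $J\sim\ln N/\ln\ln N$, and the square root in (4) is $o(J)$.

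For (d), apply Proposition 2 with $I=(0,H]$, $\delta=\eta H/2$ and $p=\lceil2/\eta\rceil$. □

## Worst-Case Domains

A *unit domain* has $L_e=L_p=\tau=\tau_i=a_i=1$, empty initial stock, a zero-mean prior and noiseless outcomes. It has $B=n+2$, and any $N\ge H$ may be used.

We build a tree with $L$ stages, in which each step down takes many experiments and later stages have much shorter steps. An online policy makes a good choice at every node. A fixed calendar must waste time in order to make free choices in one stage, and the wasted time puts all later stages out of reach.

**The Tree.** Fix integers $n\ge3$, $L\ge1$, $b\ge2$, $m\ge1$ and $q\ge10^6$. Put
$$d=\lfloor(n-1)/2\rfloor,\qquad h_i=bL(qm)^{L-i},\qquad\ell_i=2dh_i,\qquad H=m\sum_{i=1}^L\ell_i+2m\ell_L.$$
The tree has depth $Lm$, and the children of each internal node are indexed by $\{1,\dots,b\}^d$. *Stage $i$* consists of the nodes at depths $(i-1)m,\dots,im-1$. Those at depth $(i-1)m$ are its *top nodes*.

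Each internal node $v$ has $db$ independent standard normals $g_v(p,c)$, for $p\le d$ and $c\le b$. The edge to child $(c_1,\dots,c_d)$ has weight $\sum_pg_v(p,c_p)$. The largest weight leaving $v$ has mean $d\alpha_b$, where $\alpha_b$ is the expected maximum of $b$ standard normals.

Each leaf is an experiment whose value $f$ is the total weight of its path, so we take $\sigma^2=dLm$. A leaf requires $H$ units of each of $R_{2d+1},\dots,R_n$, and hence cannot be run in time.

**Probes.** The other experiments are *probes*, each consuming one unit of one resource. Every node $v$ of stage $i$ has a label $\lambda_v\in\{0,\dots,h_i-1\}^d$, chosen below. Leaves have label 0.

- The edge from $v$ in stage $i$ to a child $v'$ carries $\ell_i$ *keys*. For each $p$, exactly $h_i+\lambda_{v',p}-\lambda_{v,p}$ of them use $R_{2p-1}$, and $h_i-\lambda_{v',p}+\lambda_{v,p}$ use $R_{2p}$. We write $K(v)$ for the keys on the path from the root to $v$.
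- Each triple $r=(v,p,c)$ has a *readout* $r$ and a *pad* $e_r$, both using $R_1$.

Let $U_e$ be independent standard normals, one for each key or pad $e$. For a small $\varepsilon>0$ and fixed real coefficients $\kappa_{r,e}$, set
$$f(e)=\varepsilon U_e,\qquad f(r)=\varepsilon\Big(\varepsilon g_v(p,c)+U_{e_r}+\sum_{e\in K(v)}\kappa_{r,e}U_e\Big).$$
Each resource is used in a constant amount by a single class of experiments. So $C$ is a partition cost function in the sense of Dolatnia, Fern, and Fern (2016).

Writing $C(S)=\sum_{x\in S}C(x)$, the key counts telescope to
$$C_{2p-1}(K(v))=|K(v)|/(2d)+\lambda_{v,p}-\lambda_{{\rm root},p}.\tag{5}$$

**The Online Policy.** First produce one unit of each of $R_1,\dots,R_{2d}$. From then on, replace each unit while the probe that consumed it is running. At node $v$, with $K(v)$ already run, run the $2db$ pads and readouts of $v$. These determine $g_v$. Then choose the heaviest edge and run its keys. The total time is $2d+2dbLm+m\sum_i\ell_i\le H$, so
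$$V_{\rm on}\ge Ldm\,\alpha_b.\tag{6}$$

**Locked Nodes.** For a set $S$ of probes, let $\rho(S)$ count its pads and readouts. Call an internal node $v$ *open* for $S$ if
$$2\,|K(v)\setminus S|\le\rho(S).$$
The root is always open, ancestors of open nodes are open, and open nodes stay open as $S$ grows.

Given a calendar, call a sequence of distinct probes *admissible* if it can be run in that order by time $H$. In the *open game*, a player fixes a calendar and builds an admissible sequence adaptively. The player is shown $g_v$ when $v$ opens, and is shown nothing else. The payoff is the largest posterior mean of a leaf, or zero if that is larger. Let $V_{\rm open}$ be the optimal expected payoff.

**Proposition 3** *For almost every choice of the coefficients $\kappa$, we have $\limsup_{\varepsilon\to0}V_{\rm fix}\le V_{\rm open}$.*

*Proof.* Let $G=(g,U)$, a standard Gaussian vector. Write $f(x)=\varepsilon\langle\phi^\varepsilon_x,G\rangle$ for each probe $x$. These vectors are linearly independent. Repeating a probe gives no information, so we consider only sequences of distinct probes.

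For a sequence $x_1,x_2,\dots$, let $u^\varepsilon_1,u^\varepsilon_2,\dots$ be the Gram–Schmidt orthonormalization of its vectors. The innovations are $\langle u_t^\varepsilon,G\rangle$. There are finitely many sequences. So along a subsequence of $\varepsilon$ attaining the limit superior, every $u_t^\varepsilon$ converges to some $u_t^0$, and the limits remain orthonormal.

View a policy as a rule that maps innovations to an admissible sequence and a recommendation. By (1), its value converges, uniformly over rules, to its value when it is fed $\langle u^0_t,G\rangle$ and probes are worth zero. It suffices to show that $u_t^0$ has a zero coordinate at $g_v(p,c)$ whenever $v$ is not open for $S_t=\{x_1,\dots,x_t\}$. A player of the open game can then sample $U$ privately and compute $\langle u_t^0,G\rangle$.

Let $r=(v,p,c)$ with $v$ not open. Let $\mathcal Q$ be the set of readouts that lie in $S_t$ together with their pads. Then
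$$|\mathcal Q|\le\rho(S_t)/2<|K(v)\setminus S_t|.$$
Extend each coefficient vector $\kappa_{r'}$ by zero to all keys. For almost every $\kappa$, the restriction of $\kappa_r$ to $K(v)\setminus S_t$ is outside the span of the restrictions of the $\kappa_{r'}$ with $r'\in\mathcal Q\setminus\{r\}$, since that span is a proper subspace. Only finitely many such conditions are needed.

Hence there is a vector $y$ supported on $K(v)\setminus S_t$ with $\langle\kappa_r,y\rangle=-1$ and $\langle\kappa_{r'},y\rangle=0$ for all $r'\in\mathcal Q\setminus\{r\}$. Let $\mathbf 1_r$ be the unit vector at the coordinate $g_v(p,c)$. Every readout in $S_t\setminus\mathcal Q$ has its own unobserved pad. We can therefore extend $y$ to these pads, independently of $\varepsilon$, so that $\mathbf 1_r+\varepsilon y$ is orthogonal to $\phi^\varepsilon_x$ for all $x\in S_t$. It is then orthogonal to $u_t^\varepsilon$. Letting $\varepsilon\to0$ gives $\langle u_t^0,\mathbf 1_r\rangle=0$. □

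**Choosing the Labels.** A *target* assigns to each depth $k$ in stage $i$ a vector $\omega_k\in\{0,\dots,h_i-1\}^d$. For $j>i$, a node $v$ at depth $k$ in stage $i$ is *$j$-matched* if
$$\|\lambda_v-\omega_k\|_1\le96\,dm\,h_j.$$
Put
$$\theta_r=\frac{2\ln(4eb)}{r\ln q},\qquad Q=3Lm\ln(bqm).$$

**Proposition 4** *The labels can be chosen so that the following holds for every target, all $i<j\le L$, and every top node $u$ of stage $i$. There is a subtree $T$ of stage $i$, either empty or rooted at $u$, with $|T|<Q$, such that every downward path from $u$ within stage $i$ has at most $2\theta_{j-i}m$ nodes that are $j$-matched and outside $T$.*

*Proof.* Choose the labels independently and uniformly. An $\ell_1$ ball of integer radius $R$ in $\mathbb Z^d$ has at most $2^d\binom{R+d}{d}\le(2e(R/d+1))^d$ points. So for a fixed target, the nodes of stage $i$ are $j$-matched independently, each with probability at most
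$$(528\,mh_j/h_i)^d\le(528\,q^{-(j-i)})^d\le q^{-d(j-i)/2}.$$

Write $\theta=\theta_{j-i}$. A given set of $t$ nodes contains at least $\theta(t+Q)$ matched nodes with probability at most $2^t(4eb)^{-d(t+Q)}$. There are at most $(eb^d)^t$ subtrees with $t$ nodes rooted at $u$. Summing over these subtrees and over $t\ge1$ gives at most $(4eb)^{-dQ}$.

The number of choices of $i$, $j$, $u$ and the target on stage $i$ is at most $L^2\,b^{dLm}\,h_1^{dm}\le e^{dQ}$. So for some labeling, every such subtree $T$ has fewer than $\theta(|T|+Q)$ matched nodes, for all these choices.

Now let $T$, possibly empty, maximize its number of matched nodes minus $2\theta|T|$. The maximum is nonnegative, so $|T|<Q$. Adding a downward path to $T$ adds at most $m$ nodes. By maximality, at most $2\theta m$ of them are matched. □

**Following a Calendar.** We now bound the open game with these labels. Define
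$$\Gamma=\frac{\sqrt{2\ln b}}{\alpha_b}+\frac{4\ln(4eb)(1+\ln L)}{\ln q}+\frac{4L}{\alpha_b}\sqrt{\frac{2\ln(2LQb)}{m}}.$$

**Proposition 5** *$V_{\rm open}<\Gamma\,dm\,\alpha_b$.*

*Proof.* We may assume that the line is never idle, since earlier and additional production only helps. Let $P(t)$ be the vector produced by integer time $t$. Then $\|P(t)-P(t')\|_1=|t-t'|$.

Let $S_t$ be the first $t$ probes, $S$ the final set, and $D=H-|S|$. Probe $t$ starts before time $t+D$, so $C(S_t)\le P(t+D)$. The totals of these two vectors differ by $D$, and therefore
$$\|C(S_t)-P(t)\|_1\le2D.\tag{7}$$

At each depth, use the common value of $|K(v)|$ to define
$$\omega_{k,p}=P_{2p-1}(|K(v)|)-|K(v)|/(2d)+\lambda_{{\rm root},p},$$
clipped to the range of the labels. This target depends only on the calendar.

*Step 1: the open nodes follow one path.* Let $j$ be the last stage that ever has an open node, and let $u$ be an open top node of that stage. Put $D_j=H-|K(u)|$, so that $D_j\le4m\ell_j$. We have
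$$|S\setminus K(u)|-|K(u)\setminus S|=D_j-D,\qquad 2|K(u)\setminus S|\le\rho(S)\le|S\setminus K(u)|.$$
It follows that
$$D\le D_j,\qquad\rho(S)\le|S\setminus K(u)|\le2D_j.\tag{8}$$

Every open node $v$ thus has $|K(v)\setminus S|\le D_j$, and so $|K(v)\setminus K(u)|\le3D_j$. If $j>1$, this is less than $\ell_{j-1}$, whereas any edge leaving the path to $u$ carries at least $\ell_{j-1}$ keys. Hence every open node is $u$, an ancestor of $u$, or a descendant of $u$.

*Step 2: unmatched nodes are passed blindly.* Suppose that $v$ first opens at step $t$. Define its *guess* as the child $v'$ for which $S_t$ contains the most keys on the edge $vv'$ and below it, breaking ties by a fixed order. The guess is determined before $g_v$ is shown. We claim that each proper ancestor $v$ of $u$ is $j$-matched or has its guess on the path to $u$.

If $S_t$ contains more than $2D_j$ keys of $K(u)\setminus K(v)$, the guess is on that path, since by (8) any other child has at most $2D_j$. Otherwise $|S_t\setminus K(v)|\le4D_j$, and openness gives $|K(v)\setminus S_t|\le D_j$. So $S_t$ and $K(v)$ differ in at most $5D_j$ probes. By (7) and (8),
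$$\|C(K(v))-P(|K(v)|)\|_1\le5D_j+2D_j+5D_j\le96\,dm\,h_j.$$
By (5), and because clipping does not increase distances to labels, $v$ is $j$-matched.

*Step 3: adding up the weights.* When several nodes open together, show them in order of depth and then in a fixed order. Let $v_k$ be the first node shown at depth $k$, if there is one. Just before $g_{v_k}$ is shown, all variables at and below $v_k$ are still independent standard normals. By Step 1, the path to $u$ is $v_0,\dots,v_{(j-1)m}$.

For $i<j'$, call a node of stage $i$ *$j'$-exceptional* if it lies in the subtree that Proposition 4 gives for $j'$ and its top ancestor in stage $i$. We define four kinds of nonnegative random variable. Empty paths, and paths from a node $v_k$ that does not exist, have weight zero.

- $M$ is the largest weight of a downward path of at most $m$ edges from any of the nodes $v_{(i-1)m}$.
- $X_0$ is the largest weight of a path of at most one edge from any $v_k$.
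- For $1\le i<L$, $X_i$ is the largest weight, over all $j'>i$, of a downward path from $v_{(i-1)m}$ whose edges all leave $j'$-exceptional nodes of stage $i$.
- $Y$ is the largest absolute value attained by the martingales $Y^1,\dots,Y^L$ defined next.

The $k$th increment of $Y^{j'}$ is zero unless $v_k$ exists, lies in a stage before $j'$, and is not $j'$-exceptional. In that case, if $v_k$ is $j'$-matched, the increment is the largest weight leaving $v_k$ minus $d\alpha_b$. If $v_k$ is not $j'$-matched, it is the weight of the edge to its guess.

Which case applies is known before $g_{v_k}$ is shown, so the increments have conditional mean zero. Their conditional variance is at most $d$, because a maximum of independent standard normals has variance at most 1 by the Gaussian Poincaré inequality.

The posterior mean of a leaf is the total weight of those edges on its path that leave open nodes. By Step 1, these edges follow the path to $u$ and then either leave it by one edge or continue from $u$ within stage $j$. That final part contributes at most $X_0+M$.

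On the path to $u$, the edges leaving $j$-exceptional nodes of stage $i$ contribute at most $X_i$. By Step 2, the remaining edges contribute at most $Y$, plus $d\alpha_b$ for each $j$-matched node among their starting points. Proposition 4 bounds the number of these nodes. So the payoff is at most
$$M+\sum_{i=0}^{L-1}X_i+Y+2dm\,\alpha_b\sum_{r=1}^{L-1}\theta_r.$$

We use the standard bound $\sqrt{2s^2\ln k}$ on the expected maximum of $k$ variables, each of which is conditionally a centered Gaussian of variance at most $s^2$. All path weights above have conditional variance at most $dm$. There are at most $2Lb^{dm}$ paths in $M$ and at most $2LQb^d$ in each $X_i$. With $F=d\sqrt{2m\ln(2LQb)}$, this gives
$$EM\le dm\sqrt{2\ln b}+F,\qquad EX_i\le F.$$
Doob's inequality gives $EY^2\le L\cdot4dLm$, so $EY\le2LF$. The error terms total at most $4LF$. Finally $\sum_{r<L}1/r<1+\ln L$, which completes the proof. □

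Combining (6) with Propositions 3 and 5 gives the lower bounds.

**Theorem 2** *(a) For every integer $L\ge1$ and every $\eta>0$ there is $c>0$ with the following property. For all $n\ge3$ and $N\ge n/c$, some unit domain with $n$ resources, a partition cost function and $H\le N$ has*
$$V_{\rm on}\ge(L-\eta)V_{\rm fix}\qquad\text{and}\qquad V_{\rm on}\ge c\,\sigma\sqrt{n(N/n)^{1/L}}>0.$$
*In particular, $L=2$ and $\eta=1/2$ give $V_{\rm on}-V_{\rm fix}=\Omega(\sigma(nN)^{1/4})$.*

*(b) For every fixed $n\ge3$ and all large $N$, some such domain has $V_{\rm on}/V_{\rm fix}=\Omega(\ln N/\ln\ln N)$.*

*Proof.* For a suitably small $\varepsilon$, the probes have variance at most $\sigma^2$, and $V_{\rm fix}\le\Gamma dm\,\alpha_b$. By (6), $V_{\rm on}\ge(L/\Gamma)V_{\rm fix}$ and $V_{\rm on}\ge\alpha_b\sigma\sqrt{dLm}$. Also
$$H\le4m\ell_1=8bLq^{L-1}\,d\,m^L.$$

For (a), recall that $\alpha_b\sim\sqrt{2\ln b}$. Choose $b$, then $q$, then $m_0$, so that $L/\Gamma\ge L-\eta$ for all $m\ge m_0$. These choices do not depend on $d$. Take the largest $m$ for which the bound on $H$ is at most $N$. If $c$ is small enough, then $m\ge m_0$ and $m=\Omega((N/d)^{1/L})$. Since $n/4\le d\le n/2$, the claim follows.

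For (b), take $b=2$, $q=10^6L$ and $m=L^3$. Then $\Gamma=O(1)$ and $\ln H=O(L\ln L)$. Take the largest $L$ with $H\le N$. □

**Corollary 1** *Fix $n\ge3$, $B_0\ge n+2$, and $\alpha\in(0,1/2)$ with $1/(2\alpha)$ not an integer. Consider zero-mean domains with $n$ resources, $B\le B_0$, $L_eH/\tau\le N$ and $V_{\rm on}\ge\sigma N^\alpha>0$. As $N\to\infty$, the supremum of $V_{\rm on}/V_{\rm fix}$ over these domains tends to $\lfloor1/(2\alpha)\rfloor$.*

*Proof.* Let $J=\lfloor1/(2\alpha)\rfloor$, so that $1/(2J+2)<\alpha<1/(2J)$. By the first inequality, the last term in Theorem 1(b) is $o(V_{\rm on})$, so the ratio is at most $J+o(1)$. By the second, the domains of Theorem 2(a) with $L=J$ belong to the class for large $N$. Their ratio is at least $J-\eta$ for any fixed $\eta>0$. □

## Summary

We determined, up to constant factors, the worst-case value of online production in BOR with Gaussian priors and at least three resources. For unit domains with $N$ large relative to $n$, it is $\Theta(\sigma(nN)^{1/4})$ in expected regret. For fixed $n$ it is $\Theta(\ln N/\ln\ln N)$ as a ratio of values. The upper bounds hold for general BOR domains, given the lead-time term and, for the ratio, a zero prior mean.

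The results concern regret rather than the best observed outcome, and the upper bounds do not give an efficient way to find the calendar. We do not know whether the same rates are attained when the noise is bounded below, or when every experiment is cheap enough to run.

## References

Auletta, V.; Ferraioli, D.; and Vinci, C. 2024. Stochastic multi-round submodular optimization with budget. arXiv:2404.13737.

Backhoff, J.; Beiglböck, M.; Lin, Y.; and Zalashko, A. 2017. Causal transport in discrete time and applications. *SIAM Journal on Optimization* 27(4). arXiv:1606.04062.

Bradac, D.; Singla, S.; and Zuzic, G. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

Dolatnia, N.; Fern, A.; and Fern, X. 2016. Bayesian optimization with resource constraints and production. In *International Conference on Automated Planning and Scheduling*.

Guha, S. 2026. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

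Guha, S., and Munagala, K. 2008. Sequential design of experiments via linear programming. arXiv:0805.2630.

Pricopie, S.; Allmendinger, R.; López-Ibáñez, M.; Fare, C.; Benatan, M.; and Knowles, J. 2022. Expensive optimization with production-graph resource constraints. In *Genetic and Evolutionary Computation Conference*.

Rubinstein, A., and Singla, S. 2026. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437.

Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *International Conference on Artificial Intelligence and Statistics*.

Schulman, L. J. 1996. Coding for interactive communication. *IEEE Transactions on Information Theory* 42(6):1745–1756.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22(11):612–613.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6(3):587–600.
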